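# The Efficiency Bound for the Debiased $l_1$-norm Support Vector Machine and the Exact Price of a Dense Inverse Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Debiased estimators for the sparse support vector machine (SVM) are built on the assumption that the inverse Hessian is sparse, and they aim at the classical sandwich variance. We determine the best asymptotic variance for one coefficient without this assumption. The local minimax risk is the value of an explicit convex program, and a polynomial-time, asymptotically normal estimator attains it. The sandwich variance is in general unattainable. The worst-case ratio to it is exactly $(\kappa+1)^2/(4\kappa)$, where $\kappa$ is the condition number of the score covariance relative to the Hessian. If the relevant row of the inverse Hessian has $k$ nonzero entries, this loss disappears if and only if $k\log p=o(n)$. As a consequence, every divide-and-conquer average can lose the same factor against the central estimator, even when the number of machines grows arbitrarily slowly. We also obtain the efficiency bound for logistic regression with a general sub-Gaussian design.

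**Keywords:** debiased estimator, divide and conquer, Kantorovich inequality, semiparametric efficiency, sparsity

## 1. Introduction

The support vector machine (Cortes and Vapnik, 1995) fits a linear classifier by minimizing the hinge loss. When there are many features, an $l_1$ penalty is added to select among them (Zhu et al., 2003). In fixed dimension the coefficients are asymptotically normal with the sandwich covariance $H^{-1}VH^{-1}$, where $H$ is the Hessian of the population risk and $V$ is the covariance of the score (Koo et al., 2008). In high dimension the penalized estimator converges at the usual sparse rate (Peng et al., 2016), but it is biased.

Lian and Fan (2018) debiased this estimator so that it can be averaged across machines. They assume that the rows of $H^{-1}$ have small $l_1$ norm. This is hard to verify, because $H$ is a second moment of the features on the margin, and they devote an appendix to Gaussian examples. The later inference procedures of Liang et al. (2024) and Zhou et al. (2026) also estimate a sparse inverse, as do those for misspecified regression in Bühlmann and van de Geer (2015) and Liang and Tan (2025). For a conditional mean the assumption can be dropped or weakened (Javanmard and Montanari, 2014; Bradic et al., 2019), because the errors are centered given the features. The SVM score has no such property.

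The role of this assumption in efficiency is unsettled even for correctly specified models. Van de Geer et al. (2014) and Janková and van de Geer (2018) proved that the classical variance is optimal when the least favorable direction is sparse. Van de Geer (2019) showed that it can otherwise be beaten in the Gaussian linear model, and established efficiency in special cases. We know of no general bound.

This paper gives the bound and an estimator that attains it. For the $j$-th coefficient, the relevant quantity is

$$
v_t=\min_{\theta}\Big\{\theta^{\rm T}V\theta+2t\,s\sqrt{\log p}\,\|H\theta-e_j\|_\infty+2t\sqrt{\tfrac{\log p}{n}}\,\|\theta\|_1\Big\},
$$

where $s$ is the sparsity and $t$ tends slowly to infinity. The second term accounts for the bias left by the debiasing direction $\theta$. The third accounts for having to learn $\theta$ from the data. Our results are as follows.

1. An asymptotically normal estimator has variance at most $v_t+o(1)$, with no sparsity condition on $H^{-1}$ (Theorem 1). This is the local asymptotic minimax risk along every sequence of distributions in the model (Theorem 2).
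2. The minimax ratio of the risk to the sandwich variance is exactly $(\kappa+1)^2/(4\kappa)$. When $H^{-1}e_j$ is $k$-sparse, the ratio tends to one if and only if $k\log p=o(n)$ (Theorem 3).
3. For averaging, this threshold is set by the local sample size. Divide-and-conquer can therefore keep the central rate and still lose first-order efficiency (Corollary 1).
4. For a likelihood, $V=H$ and learning the direction costs nothing. This yields an efficient estimator for logistic regression with a general design (Theorem 4).

Ritov and Bickel (1990) gave models in which an information bound is unattainable because the root-$n$ rate fails. Here the rate holds and the bound is missed by an exact finite factor.

Several tools are borrowed. Our initial direction combines the programs of Javanmard and Montanari (2014) and Cai et al. (2011). We correct it by the approachability argument of Blackwell (1956) with an exponential potential (Cesa-Bianchi and Lugosi, 2006). Online learning was used for Riesz representers by Chernozhukov et al. (2021), to solve an empirical saddle-point problem. The Kantorovich constant is classical as a bound on the inefficiency of least squares (Bloomfield and Watson, 1975), whereas here it limits all estimators. The sparse mixture in our lower bound is of the standard kind used by Cai and Guo (2017).

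Section 2.1 introduces the model, and Section 2.2 constructs the estimator. Sections 2.3 and 2.4 prove its optimality, and Section 2.5 treats distributed estimation. Section 3 covers logistic regression and Section 4 concludes. The propositions are proved in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_0$ for the usual vector norms and the support size. The $j$-th unit vector is $e_j$, and $\chi^2(Q,P)=E_P(dQ/dP-1)^2$. Positive constants $c,C$ do not depend on $n,p,s$ or on the distribution within the stated class. Statements hold for all large $n$. Terms $o(1)$ are uniform over the class, and are measured in $\|\cdot\|$ for vectors and matrices.

## 2. Efficient debiasing for $l_1$-SVM

### 2.1 The model and the variance functional

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\{-1,1\}$. Put $z=yx$, denote its copies by $Z_i$, and let $\beta_0$ minimize $\mathcal R(\beta)=E(1-z^{\rm T}\beta)_+$. Define

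$$
S(\beta)=-E[zI\{z^{\rm T}\beta\le1\}],\quad H(\beta)=\nabla S(\beta),\quad V(\beta)=E[zz^{\rm T}I\{z^{\rm T}\beta\le1\}].
$$

Thus $S=\nabla\mathcal R$, and formally $H(\beta)=E[\delta(1-z^{\rm T}\beta)zz^{\rm T}]$ with $\delta$ the Dirac function. Write $H=H(\beta_0)$ and $V=V(\beta_0)$. Throughout Section 2,

$$
p\ge n,\qquad s\ge1,\qquad s\log p=o(n^{2/5}),\qquad \lambda=\sqrt{\log p/n}.
$$

For a constant $K\ge1$, let $\mathcal P_K$ be the class of distributions satisfying the following.

**(B1)** $E\exp\{(u^{\rm T}z)^2/K^2\}\le2$ for every unit vector $u$. Given $z_{-1}=(z_2,\dots,z_p)$, the variable $z_1$ has a density $f(\cdot\mid z_{-1})$ that is bounded by $K$ and $K$-Lipschitz.

**(B2)** $\beta_{01}\ge1/K$, $\|\beta_0\|\le K$, and $\sum_l\min\{1,|\beta_{0l}|/\lambda\}\le Ks$.

**(B3)** The eigenvalues of $H$ and $V$ are at least $1/K$.

Condition (B1) plays the role of the density assumption of Lian and Fan (2018), and it allows Gaussian features. The sum in (B2) is the capped $l_1$ sparsity of Zhang and Zhang (2014). It is at most $\|\beta_0\|_0$, so exact sparsity is included. With $J=\{l:|\beta_{0l}|>\lambda\}$, it gives

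$$
|J|\le Ks,\qquad \|\beta_{0,J^c}\|_1\le Ks\lambda. \tag{1}
$$

To approximate the Dirac function, let $q_h(z,\beta)=I\{|1-z^{\rm T}\beta|\le h\}/(2h)$ and $H_h(\beta)=E[q_h(z,\beta)zz^{\rm T}]$.

**Proposition 1** *On the ball $\|\beta-\beta_0\|\le1/(2K)$, the maps $H(\cdot)$ and $V(\cdot)$ are bounded by $C$ and $C$-Lipschitz in operator norm. For such $\beta$, for $0<h\le1/2$ and for unit $u$,*

$$
\|H_h(\beta)-H(\beta)\|\le Ch,\qquad E\big[q_h(z,\beta)e^{c(u^{\rm T}z)^2}\big]\le C .
$$

Fix a coordinate $j$. Its sandwich variance is $\sigma^2(P)=e_j^{\rm T}H^{-1}VH^{-1}e_j$. Let $\kappa(P)$ be the ratio of the largest to the smallest eigenvalue of $H^{-1}V$, and put

$$
\Lambda(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.
$$

For $R>0$ and $\eta\ge0$, define

$$
v(R,\eta)=\min_\theta\big\{\theta^{\rm T}V\theta+2R\|H\theta-e_j\|_\infty+2\eta\|\theta\|_1\big\}, \tag{2}
$$

so that $v_t(P)=v(ts\sqrt{\log p},\,t\lambda)$. Writing the two norms as maxima over their dual balls and applying the minimax theorem gives

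$$
v(R,\eta)=\max_{\|\mu\|_1\le R,\ \|b\|_\infty\le\eta}\big\{2\mu_j-(H\mu+b)^{\rm T}V^{-1}(H\mu+b)\big\}. \tag{3}
$$

**Proposition 2** *Let $0<R\eta\le1$, and let $H,V$ range over symmetric matrices with eigenvalues in a fixed compact subset of $(0,\infty)$. Let $\kappa$ be the eigenvalue ratio of $H^{-1}V$. Then:*

*(i) $v(R,0)\le v(R,\eta)\le\Lambda(\kappa)\,v(R,0)+C\sqrt{R\eta}$.*

*(ii) $v(R,0)\le\sigma^2$ and $v(R,\eta)\le\sigma^2+2\eta\|H^{-1}e_j\|_1$.*

*(iii) $v(R,\eta)$ is a $C$-Lipschitz function of $(H,V)$ in operator norm.*

### 2.2 The debiased estimator

The estimator uses the $n$ observations on one machine. Its tuning involves the number $M$ of machines that will later be averaged. We put $N=Mn$, and take $M=1$ when the data are not distributed. Choose $t=t_n\to\infty$ with

$$
Mt^2s\log p=o(N^{2/5}), \tag{4}
$$

and set

$$
R=ts\sqrt{M\log p},\quad \eta=t\lambda,\quad \lambda_1=t^{2/3}\lambda,\quad d_n=\sqrt s\,\lambda_1,
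$$

$$
m=\lceil n/t\rceil,\quad h_0=t^{-1/4},\quad h=d_n^{2/3},\quad \gamma=\sqrt{h\log p/m}.
$$

Condition (4) implies

$$
R\eta\to0,\quad s\lambda_1\to0,\quad d_n^{5/3}=o(N^{-1/2}),\quad h\le h_0,\quad \gamma/h\le h/\sqrt s. \tag{5}
$$

Split the sample into three parts $D_1,D_2,D_3$ of size $m$ and a remainder $D_4$, which has size $n(1-o(1))$.

**Step 1.** Let $\hat\beta$ minimize $m^{-1}\sum_{D_1}(1-Z_i^{\rm T}\beta)_++\lambda_1\|\beta\|_1$.

**Step 2.** Let $\check\theta$ solve (2) with $H$ and $V$ replaced by

$$
\hat H=\frac1m\sum_{D_2}q_{h_0}(Z_i,\hat\beta)Z_iZ_i^{\rm T},\qquad \hat V=\frac1m\sum_{D_2}I\{Z_i^{\rm T}\hat\beta\le1\}Z_iZ_i^{\rm T}.
$$

**Step 3.** Number the observations of $D_3$ from $1$ to $m$. Starting from $U_0=0$, compute

$$
w_i=\sinh(\gamma U_{i-1}),\qquad \theta_i=\check\theta-t^{-1/8}\frac{w_i}{\|w_i\|},\qquad U_i=U_{i-1}+q_h(Z_i,\hat\beta)Z_iZ_i^{\rm T}\theta_i-e_j .
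$$

Here $\sinh$ acts coordinatewise and $0/0=0$. Put $\hat\theta=m^{-1}\sum_i\theta_i$.

**Step 4.** With $Y_i=\hat\theta^{\rm T}Z_iI\{Z_i^{\rm T}\hat\beta\le1\}$, define

$$
\tilde\beta_j=\hat\beta_j+\frac1{|D_4|}\sum_{D_4}Y_i,\qquad \hat\sigma^2=\frac1{|D_4|}\sum_{D_4}Y_i^2,
$$

and truncate $\tilde\beta_j$ to $[-\log n,\log n]$.

The procedure consists of two convex programs and one pass through the remaining data, and it does not use $K$. Step 2 determines the variance. Its bandwidth is wide so that directions with nearly $n/\log p$ nonzero entries can be learned. The resulting $\check\theta$ solves $H\theta\approx e_j$ accurately only on the sample used to fit it. Step 3 uses a narrow bandwidth to make this equation hold in the population, while moving $\check\theta$ by only $o(1)$.

**Proposition 3** *With probability at least $1-Cp^{-2}$, we have $\|\hat\beta-\beta_0\|\le Cd_n$ and $\|\hat\beta-\beta_0\|_1\le C\sqrt s\,d_n$.*

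**Proposition 4** *With probability at least $1-Cp^{-2}$,*

$$
\|\hat\theta\|\le C,\qquad \hat\theta^{\rm T}V\hat\theta\le v(R,\eta)+o(1),\qquad \|H_h(\hat\beta)\hat\theta-e_j\|_\infty\le C\Big(\frac1R+\frac h{\sqrt s}\Big).
$$

**Theorem 1** *Under (4), for every $K$ and uniformly over $\mathcal P_K$,*

$$
nE(\tilde\beta_j-\beta_{0j})^2\le v(R,\eta)+o(1),\qquad E\tilde\beta_j-\beta_{0j}=o(N^{-1/2}).
$$

*Moreover $\hat\sigma^2\le v(R,\eta)+o_p(1)$, and $\sqrt n(\tilde\beta_j-\beta_{0j})/\hat\sigma$ converges to the standard normal distribution.*

**Proof of Theorem 1.** Condition on $D_1,D_2,D_3$ and work on the events of Propositions 3 and 4. Put $\Delta=\hat\beta-\beta_0$. Before truncation, the conditional bias is

$$
\Delta_j-\hat\theta^{\rm T}S(\hat\beta)=\{e_j-H_h(\hat\beta)\hat\theta\}^{\rm T}\Delta+\hat\theta^{\rm T}\{H_h(\hat\beta)\Delta-S(\hat\beta)\}.
$$

Since $S(\hat\beta)=\int_0^1H(\beta_0+a\Delta)\Delta\,da$, Proposition 1 bounds the second term by $C(h+d_n)d_n$. Hölder's inequality bounds the first term by $C(1/R+h/\sqrt s)\sqrt s\,d_n$. The sum is at most

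$$
C\big(t^{-1/3}N^{-1/2}+d_n^{5/3}\big)=o(N^{-1/2}).
$$

Conditionally, the $Y_i$ are independent and uniformly sub-Gaussian, with mean $O(d_n)$ and variance $\hat\theta^{\rm T}V\hat\theta+o(1)$. The $j$-th coordinate of $H_h(\hat\beta)\hat\theta$ tends to one. Hence $\|\hat\theta\|\ge c$, and the variance is bounded away from zero. The Berry–Esseen and Chebyshev inequalities give the normal limit and $\hat\sigma^2=\hat\theta^{\rm T}V\hat\theta+o_p(1)$. The conditional risk bound follows from Proposition 4 and $|D_4|/n\to1$.

Truncation does not increase the squared error, and it changes the conditional mean by at most $Ce^{-cn}$. The exceptional event contributes $O(p^{-2}\log^2n)$ to the risk and the bias. These terms are negligible because $p\ge n$ and, by (4), $N\le n^{5/3}$. ∎

### 2.3 Local minimax optimality

For $g\in\mathbb R^p$, let $P_g$ be the law of $(x+g\zeta,y)$, where $(x,y)\sim P$ and $\zeta$ is an independent standard normal variable. Define

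$$
\mathcal N_A(P)=\Big\{Q\in\mathcal P_A:\ \chi^2(Q,P_g)\le\frac An\ \text{ for some } g \text{ with } g^{\rm T}\beta_0(P)=0,\ \|g\|\le A,\ \|g\|_\infty\le A\lambda\Big\}.
$$

With $g=0$ this is a classical root-$n$ neighborhood. The extra factor changes each entry of the feature covariance by only $O(\log p/n)$. Remark 1 below explains why the classical neighborhood is too small.

We need an information inequality, proved by the argument of Hodges and Lehmann (1951), and a path of distributions along which the SVM coefficient moves exactly on a line.

**Proposition 5** *Fix $B>0$. Let $Q_\tau$ and $\vartheta_\tau$, $0\le\tau\le B$, be distributions and real numbers depending on $n$. Suppose $n\chi^2(Q_{\tau'},Q_\tau)\le(\tau'-\tau)^2\mathcal I+o(1)$ for all $\tau,\tau'$, with $\mathcal I=\mathcal I_n$ bounded. If an estimator $T$ satisfies $nE_{Q_\tau}(T-\vartheta_\tau)^2\le\varrho^2$ for all $\tau$, then*

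$$
\sqrt n\,|\vartheta_B-\vartheta_0|\le\varrho\{2+B\sqrt{\mathcal I}+o(1)\}.
$$

**Proposition 6** *Fix $B>0$. Let $P\in\mathcal P_K$, $\|\mu\|\le C$ and $\|\mu\|_1\le Cs\sqrt{\log p}$. There are a constant $A$ and distributions $Q_\tau\in\mathcal P_A$, $0\le\tau\le B$, such that $Q_0=P$ and, uniformly in $\tau,\tau'$,*

$$
\beta_0(Q_\tau)=\beta_0+\frac{\tau\mu}{\sqrt n},\qquad n\chi^2(Q_{\tau'},Q_\tau)=(\tau'-\tau)^2\mu^{\rm T}HV^{-1}H\mu+o(1).
$$

**Theorem 2** *For every sequence $P_n\in\mathcal P_K$,*

$$
\lim_{A\to\infty}\limsup_{n\to\infty}\ \inf_T\sup_{Q\in\mathcal N_A(P_n)}nE_Q\{T-\beta_{0j}(Q)\}^2\;=\;\lim_{t\to\infty}\limsup_{n\to\infty}v_t(P_n), \tag{6}
$$

*where the infimum is over all estimators. The estimator $\tilde\beta_j$ attains this value whenever $t_n\to\infty$ slowly enough.*

**Proof of Theorem 2.** Suppose $g^{\rm T}\beta_0=0$ and $\|g\|$ is bounded. Adding the factor leaves $z^{\rm T}\beta_0$ and $S(\beta_0)$ unchanged. The new conditional density of $z_1$ is a mixture of translates of the old ones. So $P_g\in\mathcal P_{K'}$ for a constant $K'$, its coefficient vector is $\beta_0$, and

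$$
V_g=V+F\,gg^{\rm T},\qquad H_g=H+F'gg^{\rm T}. \tag{7}
$$

Here $F=P(z^{\rm T}\beta_0\le1)$, and $F'\le K^2$ is the density of $z^{\rm T}\beta_0$ at one. Also $F\ge c$, because $K^{-1}\le V_{11}\le(FEz_1^4)^{1/2}$.

*Upper bound.* Fix $A$, take $t=t_n$ as in (4), and let $Q\in\mathcal N_A(P)$. By Cauchy–Schwarz, the functions $S(\cdot)$ and $V(\cdot)$ under $Q$ and under $P_g$ differ by at most $Cn^{-1/2}$. Convexity of the risk and its strong convexity near $\beta_0$ then give $\|\beta_0(Q)-\beta_0\|\le Cn^{-1/2}$.

It follows that $V(Q)=V_g+o(1)$. Comparing difference quotients of $S$ with step $n^{-1/4}$ and using Proposition 1 gives $H(Q)=H_g+o(1)$. By Proposition 2(iii), $v_t(Q)=v_t(P_g)+o(1)$.

Let $\theta$ attain $v_t(P)$, so that $\|\theta\|+t\lambda\|\theta\|_1\le C$. By (7), the objective for $P_g$ at $\theta$ exceeds $v_t(P)$ by at most $C\lambda\|\theta\|_1+CR\lambda=o(1)$. Theorem 1 therefore bounds the normalized risk of $\tilde\beta_j$ on $\mathcal N_A(P_n)$ by $v_{t_n}(P_n)+o(1)$. Since $v_t$ increases with $t$, a diagonal argument shows that $\limsup_nv_{t_n}(P_n)$ is at most the right side of (6) for all sufficiently slow $t_n$.

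*Lower bound.* Now fix $t$, and put $R=ts\sqrt{\log p}$ and $\eta=t\lambda$. Then $R\eta\to0$. Let $(\mu,b)$ attain the maximum in (3). The maximum is nonnegative, so $\|H\mu+b\|^2\le C\|\mu\|$. Hence

$$
\|\mu\|^2/K\le\mu^{\rm T}(H\mu+b)+R\eta\le C\|\mu\|^{3/2}+1 .
$$

Thus $\|\mu\|$ and $\|b\|$ are bounded.

Let $b'$ agree with $b$ on $J^c$ and vanish on $J\setminus\{1\}$, and choose $b_1'$ so that $b'^{\rm T}\beta_0=0$. By (1), $|b'_1|\le K^2s\lambda\eta$. So $\|b'\|_\infty\le\eta$ and $b'=b+o(1)$.

Take $g=Gb'$ for a fixed large $G$. Since $|g^{\rm T}\mu|\le GR\eta$, we have $H_g\mu=H\mu+o(1)$. Using $-FG^2a^2\le2a+1/(FG^2)$ with $a=b'^{\rm T}\theta$, we obtain

$$
\begin{aligned}
\mathcal I:=\mu^{\rm T}H_gV_g^{-1}H_g\mu&=\max_\theta\{2\theta^{\rm T}H\mu-\theta^{\rm T}V\theta-FG^2(b'^{\rm T}\theta)^2\}+o(1)\\
&\le(H\mu+b)^{\rm T}V^{-1}(H\mu+b)+\frac1{FG^2}+o(1).
\end{aligned}
$$

Apply Proposition 6 to $P_g$ and $\mu$. The resulting path lies in $\mathcal N_A(P)$ for some $A$ depending only on $K,t,G,B$. Let $\varrho^2$ be the maximal normalized risk of an estimator on this path. We may assume $\varrho^2\le v_t(P)\le C$. Proposition 5 gives $\mu_j\le\varrho\sqrt{\mathcal I}+2\varrho/B+o(1)$, and so

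$$
v_t(P)\le2\mu_j-\mathcal I+\frac1{FG^2}+o(1)\le\varrho^2+\frac CB+\frac C{G^2}+o(1).
$$

The last constant $C$ depends only on $K$. Let $n\to\infty$, then $B,G\to\infty$, and finally $t\to\infty$. ∎

The classical answer is a special case. Suppose $\|H^{-1}e_j\|_1=o(1/\lambda)$ and $\mu=H^{-1}VH^{-1}e_j$ has $l_1$ norm $O(s\sqrt{\log p})$. Then Proposition 2(ii), together with (3) at $(\mu,0)$, gives $v_t=\sigma^2+o(1)$ for every large fixed $t$.

### 2.4 The price of a dense inverse Hessian

We now compare all estimators with the sandwich variance. Take $j=2$; any $j\ne1$ is equivalent. For $\kappa>1$ and $k=k_n$, define the exactly sparse class

$$
\mathcal Q=\{P\in\mathcal P_K:\ \|\beta_0\|_0\le s,\ \|H^{-1}e_j\|_0\le k,\ \kappa(P)\le\kappa\}
$$

and the minimax ratio

$$
\Pi_n=\inf_T\sup_{P\in\mathcal Q}\frac{nE_P(T-\beta_{0j})^2}{\sigma^2(P)}.
$$

The lower bound rests on a combination of inactive features that acts as a control variate. It lowers the sandwich variance, but its direction $\omega$ cannot be found. Appendix B gives the construction.

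**Proposition 7** *For $\kappa>1$ there are positive constants $K_\kappa,D_\kappa,\sigma_0$ and an increasing bijection $r:[0,D_\kappa]\to[0,\frac{\kappa-1}{\kappa+1}]$ with the following property. For every $\epsilon>0$ and $0\le D<D_\kappa$ there are distributions $P_{D,\omega,\nu}$, indexed by unit vectors $\omega\in\mathbb R^{p-2}$ and by $\nu$ in a neighborhood of zero not depending on $p$ or $\omega$, such that:*

*(i) $P_{D,\omega,\nu}\in\mathcal P_{K_\kappa}$, $\ \kappa(P_{D,\omega,\nu})\le\kappa$, $\ \beta_0=(1,\nu,0,\dots,0)^{\rm T}/\sqrt{1-\nu^2}$, and $\|H^{-1}e_2\|_0\le2+\|D\omega\|_0$. As $\nu\to0$, $\sigma^2\to\{1-r(D)^2\}\sigma_0^2$ uniformly in $p$ and $\omega$.*

*(ii) $(z_3,\dots,z_p)=\xi+DW\omega$, where $|W|\le2$ and $\xi$ is standard normal and independent of $(y,z_1,z_2,W)$. The law of $(y,z_1,z_2,W)$ does not depend on $D$ or $\omega$.*

*(iii) Writing $P_{0,\nu}$ for the law with $D=0$, we have $\chi^2(P_{0,\nu'},P_{0,\nu})\le(1+\epsilon)(\nu'-\nu)^2/\sigma_0^2$.*

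**Theorem 3** *Fix $\kappa>1$ and $K\ge K_\kappa$. Suppose $p\ge n^3$ and $s,k\ge2$.*

*(a) There is a constant $C_\kappa$ such that if $k\log p\ge C_\kappa n$, and in particular if $k=p$, then*

$$
\Pi_n\longrightarrow\frac{(\kappa+1)^2}{4\kappa}.
$$

*(b) $\Pi_n\to1$ if and only if $k\log p/n\to0$.*

**Proof of Theorem 3.** On $\mathcal Q$ we have $\sigma^2\ge c$. Theorem 1 and Proposition 2 give $\limsup\Pi_n\le\Lambda(\kappa)$. If $k\log p=o(n)$, choose $t$ so that also $t\lambda\sqrt k\to0$. Then Proposition 2(ii) gives $\limsup\Pi_n\le1$.

We next show that, for fixed $D\in[0,D_\kappa)$,

$$
k\log p\ge32D^2n\quad\Longrightarrow\quad\liminf\Pi_n\ge\frac1{1-r(D)^2}. \tag{8}
$$

Suppose first that $D>0$. Then $k\to\infty$, and $k'=\min\{k-2,n\}$ satisfies $k'\log p\ge16D^2n$. Draw a set $\mathcal S$ of $k'$ coordinates uniformly, and let $\omega$ equal $1/\sqrt{k'}$ on $\mathcal S$ and zero elsewhere. Let $\bar P_\nu$ be the resulting mixture of the product laws $P_{D,\omega,\nu}^n$.

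Revealing $W$ can only increase $\chi^2$. With $W$ revealed, the likelihood ratio of one observation against $D=0$ is $\exp\{DW\omega^{\rm T}(z_3,\dots,z_p)-D^2W^2/2\}$. The product of the ratios for $\omega$ and $\omega'$ has null mean $E\exp(D^2W^2\omega^{\rm T}\omega')$. Hence, for independent draws $\mathcal S,\mathcal S'$,

$$
1+\chi^2(\bar P_\nu,P_{0,\nu}^n)\le E\exp\Big(\frac{4D^2n}{k'}|\mathcal S\cap\mathcal S'|\Big)\le\Big(1+\frac{k'p^{1/4}}{p-2}\Big)^{k'}\longrightarrow1 . \tag{9}
$$

The second inequality compares a hypergeometric variable with a binomial one (Hoeffding, 1963, Theorem 4). The limit uses $k'\le p^{1/3}$. For $D=0$ no mixing is needed, and we set $\bar P_\nu=P_{0,\nu}^n$.

Take $\nu=\tau/\sqrt n$ with $0\le\tau\le B$. Every component of $\bar P_\nu$ comes from $\mathcal Q$ and has target $\vartheta_\tau=\nu/\sqrt{1-\nu^2}$. Let $T$ have worst-case ratio $\Pi$, which we may assume bounded. Truncating $T$ to $[0,2B/\sqrt n]$ does not increase these risks, and it bounds the normalized loss by $4B^2$. By (9),

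$$
nE_{P_{0,\nu}}(T-\vartheta_\tau)^2\le\Pi\{1-r(D)^2\}\sigma_0^2+o(1)=:\varrho^2 .
$$

Propositions 5 and 7(iii) give $B\le\varrho\{2+B\sqrt{1+\epsilon}/\sigma_0+o(1)\}$. Letting $n\to\infty$, $B\to\infty$ and $\epsilon\to0$ proves (8).

For (a), put $C_\kappa=32D_\kappa^2$ and let $D\uparrow D_\kappa$. Then $1/\{1-r(D)^2\}\to\Lambda(\kappa)$. For (b), $D=0$ gives $\liminf\Pi_n\ge1$ in all cases. If $k\log p/n$ is bounded below along a subsequence, (8) with a small $D>0$ keeps $\Pi_n$ away from one along it. ∎

**Remark 1** *With $g=0$, the proof of Theorem 2 gives the classical information bound, in which $v(R,0)$ replaces $v(R,\eta)$. Since $v(R,0)\le\sigma^2$, Theorem 3(a) shows that no estimator attains this bound throughout the model. An attainable local bound therefore needs a larger neighborhood. The loss in Theorem 3 is not due to variable selection, since the coefficient vectors in the proof are supported on two known coordinates.*

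### 2.5 Distributed estimation

Let $M$ machines hold $n$ observations each. An *averaging estimator* has the form $\bar T=M^{-1}\sum_{l=1}^MT^{(l)}$, where $T^{(l)}$ is an arbitrary common statistic $T$ evaluated on machine $l$. Let $\bar\beta_j$ be the average of the local estimators $\tilde\beta_j$, and put

$$
\bar\Pi=\inf_{\bar T}\sup_{P\in\mathcal Q}\frac{NE_P(\bar T-\beta_{0j})^2}{\sigma^2(P)}.
$$

**Corollary 1** *Suppose $Ms\log p=o(N^{2/5})$, and choose $t$ to satisfy (4). Uniformly over $\mathcal P_K$,*

$$
NE(\bar\beta_j-\beta_{0j})^2\le\Lambda(\kappa(P))\,\sigma^2(P)+o(1).
$$

*Under the conditions of Theorem 3, both of its conclusions hold for $\bar\Pi$, with $n=N/M$. In particular, suppose*

$$
N/M\ll k\log p\ll N .
$$

*Then a central estimator has worst-case ratio at most $1+o(1)$, while every averaging estimator has worst-case ratio at least $\Lambda(\kappa)-o(1)$.*

**Proof of Corollary 1.** We have

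$$
NE(\bar T-\beta_{0j})^2=n\operatorname{Var}T+N(ET-\beta_{0j})^2 .
$$

For $T=\tilde\beta_j$ this is at most $v(R,\eta)+o(1)$ by Theorem 1, and Proposition 2 gives the upper bounds. For any $T$ it is at least $nE(T-\beta_{0j})^2$, so $\bar\Pi\ge\Pi_n$. For the central estimator, apply Theorem 1 and Proposition 2(ii) with sample size $N\le p$. ∎

## 3. Logistic regression

Consider the correctly specified model $P(y\mid x)=(1+e^{-yx^{\rm T}\beta_0})^{-1}$, with loss $L(a)=\log(1+e^{-a})$. Here $V=H=E[L''(z^{\rm T}\beta_0)zz^{\rm T}]$. We keep (B1)–(B3), except that the conditions on the density and on $\beta_{01}$ are dropped.

In Steps 1–4, use $L$ in place of the hinge loss and $L''(Z_i^{\rm T}\hat\beta)$ in place of both kernels. Replace the indicator by $L'(Z_i^{\rm T}\hat\beta)^2$ in $\hat V$ and by $-L'(Z_i^{\rm T}\hat\beta)$ in $Y_i$. Take $M=1$ and $\gamma=\sqrt{\log p/m}$.

Let $\mathcal N'_A(P)$ consist of the logistic models that have the same feature distribution as $P$ and whose coefficient vector satisfies $\|\beta-\beta_0\|\le A/\sqrt n$ and $\|\beta-\beta_0\|_1\le As\lambda$.

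**Theorem 4** *Suppose $p\ge n$ and $s\log p=o(\sqrt n)$. For every sequence $P_n$ of such models, the left side of (6), with $\mathcal N'_A$ in place of $\mathcal N_A$, equals*

$$
\lim_{t\to\infty}\limsup_{n\to\infty}\ \max_{\|\mu\|_1\le ts\sqrt{\log p}}\{2\mu_j-\mu^{\rm T}H\mu\}.
$$

*For $t_n\to\infty$ slowly enough, the modified estimator attains this value and is asymptotically normal, without knowledge of the feature distribution.*

**Proof of Theorem 4.** By (3), the displayed maximum is $v(R,0)$. By Proposition 2(i) with $\kappa=1$, it equals $v_t+o(1)$ whenever $t^2s\log p=o(\sqrt n)$.

For the upper bound, take such a sequence $t\to\infty$. The first three derivatives of $L$ are bounded, so $H(\cdot)$ and $V(\cdot)$ are bounded and Lipschitz. Beyond this, the proof of Proposition 3 uses only that the loss is convex and 1-Lipschitz and that $s\lambda_1\to0$.

In the proof of Proposition 4, both $H_h(\hat\beta)$ and $H_{h_0}(\hat\beta)$ become $H(\hat\beta)$, and (14) holds with $C$ in place of $C/h$. The residual bound becomes $C(1/R+d_n/\sqrt s)$. The bias in Theorem 1 is then at most $C(t^{-1/3}n^{-1/2}+d_n^2)=o(n^{-1/2})$, and the rest of that proof is unchanged. On $\mathcal N_A'(P)$ the matrix $H$ varies by $o(1)$. Proposition 2(iii) and the diagonal argument of Theorem 2 finish the upper bound.

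For the lower bound, fix $t$ and let $\mu$ attain the maximum, so that $\|\mu\|\le2K$. Let $Q_\tau$ have coefficient vector $\beta_0+\tau\mu/\sqrt n$ and success probability $\pi_\tau(x)$. A Taylor expansion, with remainder controlled by sub-Gaussianity, gives

$$
n\chi^2(Q_{\tau'},Q_\tau)=nE\frac{(\pi_{\tau'}-\pi_\tau)^2}{\pi_\tau(1-\pi_\tau)}=(\tau'-\tau)^2\mu^{\rm T}H\mu+o(1).
$$

Apply Proposition 5 as in Theorem 2. ∎

## 4. Conclusion

For one SVM coefficient, sparsity of the inverse Hessian affects the constant in the risk and not the rate. The optimal constant is given by (6). In the worst case it exceeds the sandwich variance by the factor $(\kappa+1)^2/(4\kappa)$, and the transition occurs when the relevant row has about $n/\log p$ nonzero entries. Splitting the data moves this transition, so averaging can be inefficient even when its bias is negligible.

Some questions remain. We have not found the limit of $\Pi_n$ when $k\log p/n$ tends to a constant below $C_\kappa$. The lower bounds in Theorems 2 and 4 use capped $l_1$ sparsity, and the local bound under exact sparsity could be smaller. Theorem 3 and Corollary 1 do hold under exact sparsity. Finally, the tuning sequences were chosen for the proofs, and we have not studied finite-sample performance.

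## Appendix A. Proofs of Propositions 1–6

**Proof of Proposition 1.** For $|a-1|\le1/2$, let $\bar z=\bar z(\beta,a)$ satisfy $\bar z_{-1}=z_{-1}$ and $\bar z^{\rm T}\beta=a$. Since $\beta_1\ge1/(2K)$ and $\|\beta\|\le2K$, all unit projections of $\bar z$ are uniformly sub-Gaussian. Put $\bar f=\beta_1^{-1}f(\bar z_1\mid z_{-1})\le C$. Integrating over $z_1$ first gives

$$
E[q_h(z,\beta)\phi(z)]=\frac1{2h}\int_{1-h}^{1+h}E[\bar f\phi(\bar z)]\,da
$$

for nonnegative $\phi$. This proves the exponential moment bound. For polynomial $\phi$, the same conditioning gives

$$
\nabla_\beta E[\phi(z)I\{z^{\rm T}\beta\le1\}]=-E[\bar f\phi(\bar z)\bar z]\big|_{a=1}.
$$

Hence $V(\cdot)$ is Lipschitz, and $H(\beta)=E[\bar f\bar z\bar z^{\rm T}]$ at $a=1$. Both matrices are bounded by sub-Gaussianity.

Move $(\beta,a)$ in a unit direction $(w,w_0)$. The derivative of $\bar z_1$ is $(w_0-w^{\rm T}\bar z)/\beta_1$. So for unit $u$, the function $\bar f\,(u^{\rm T}\bar z)^2$ is absolutely continuous along the segment, with derivative bounded by $C(1+|w^{\rm T}\bar z|)\{1+(u^{\rm T}\bar z)^2\}$. This bound has mean at most $C$. Thus $E[\bar f\bar z\bar z^{\rm T}]$ is $C$-Lipschitz in $(\beta,a)$, which gives the remaining claims. ∎

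**Proof of Proposition 2.** Part (ii) follows by taking $\theta=H^{-1}e_j$.

For a vector $u$ and $\epsilon>0$, let $\theta(H,u,\epsilon)$ minimize $\frac12\theta^{\rm T}H\theta-u^{\rm T}\theta+\epsilon\|\theta\|_1$. Its optimality conditions give

$$
\|H\theta-u\|_\infty\le\epsilon,\qquad \theta^{\rm T}H\theta+\epsilon\|\theta\|_1=u^{\rm T}\theta,\qquad \|\theta\|\le C\|u\|,\qquad \epsilon\|\theta\|_1\le C\|u\|^2. \tag{10}
$$

For (i), let $\theta'$ attain $v(R,0)$. Put $\epsilon=\max\{\|H\theta'-e_j\|_\infty,\sqrt{\eta/R}\}$ and $\theta=\theta(H,e_j,\epsilon)$. By (10) and Cauchy–Schwarz,

$$
\theta^{\rm T}H\theta\le\theta^{\rm T}H\theta'\le(\theta^{\rm T}HV^{-1}H\theta)^{1/2}(\theta'^{\rm T}V\theta')^{1/2}.
$$

The Kantorovich inequality states that $(w^{\rm T}\Sigma w)(w^{\rm T}\Sigma^{-1}w)\le\Lambda(\kappa)\|w\|^4$ for positive definite $\Sigma$ with condition number $\kappa$. With $\Sigma=H^{-1/2}VH^{-1/2}$ and $w=H^{1/2}\theta$, it reads

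$$
(\theta^{\rm T}V\theta)(\theta^{\rm T}HV^{-1}H\theta)\le\Lambda(\kappa)(\theta^{\rm T}H\theta)^2 .
$$

The two displays give $\theta^{\rm T}V\theta\le\Lambda(\kappa)\,\theta'^{\rm T}V\theta'$. By (10), the penalties at $\theta$ total at most $2R\|H\theta'-e_j\|_\infty+C\sqrt{R\eta}$. This proves (i), and in particular $v(R,\eta)\le C$.

For (iii), let $\theta$ be optimal for $(H,V)$, so that $\|\theta\|\le C$. Given another pair $(H',V')$, put $u=(H-H')\theta$ and $\theta''=\theta(H',u,\|u\|\sqrt{\eta/R})$, with $\theta''=0$ if $u=0$. Then

$$
H'(\theta+\theta'')-e_j=(H\theta-e_j)+(H'\theta''-u).
$$

By (10), the objective for $(H',V')$ at $\theta+\theta''$ exceeds the optimum for $(H,V)$ by at most $C\|u\|+C\|V-V'\|$. Exchanging the two pairs completes the proof. ∎

**Proof of Proposition 3.** We use the convexity argument of van de Geer (2008). Let $\mathcal R_m$ be the empirical risk on $D_1$. Put $\rho=C_1s\lambda_1$, with $C_1$ chosen below, so that $\rho\to0$. Define

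$$
X=\sup_{\|\Delta\|_1\le\rho}\big|(\mathcal R_m-\mathcal R)(\beta_0+\Delta)-(\mathcal R_m-\mathcal R)(\beta_0)\big|.
$$

The loss is 1-Lipschitz. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $a>0$ and independent random signs $\varepsilon_i$,

$$
Ee^{aX}\le E\exp\Big(4a\rho\Big\|\frac1m\sum_i\varepsilon_iZ_i\Big\|_\infty\Big)\le2p\,e^{Ca^2\rho^2/m}.
$$

So $X\le C\rho\sqrt{\log p/m}\le\lambda_1\rho/4$ with probability at least $1-p^{-2}$.

On this event, suppose $\|\Delta\|_1\le\rho$ and the penalized objective at $\beta_0+\Delta$ is no larger than at $\beta_0$. Proposition 1, (B3) and (1) give

$$
\frac{\|\Delta\|^2}{4K}\le\frac{\lambda_1\rho}4+\lambda_1\big(2\sqrt{Ks}\,\|\Delta\|+2Ks\lambda-\|\Delta\|_1\big).
$$

For $C_1$ large enough, this implies

$$
\frac{\|\Delta\|^2}{8K}+\lambda_1\|\Delta\|_1\le\frac{\lambda_1\rho}2 .
$$

If $\|\hat\beta-\beta_0\|_1>\rho$, convexity provides such a $\Delta$ with $\|\Delta\|_1=\rho$, which is a contradiction. So the last display applies to $\hat\beta-\beta_0$. ∎

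**Proof of Proposition 4.** Condition on $D_1$ and work on the event of Proposition 3. The means $\bar H=H_{h_0}(\hat\beta)$ and $\bar V=V(\hat\beta)$ of $\hat H$ and $\hat V$ equal $H+o(1)$ and $V+o(1)$.

*The initial direction.* For fixed unit vectors $u,w$, the summands of $u^{\rm T}\hat Hw$ and $u^{\rm T}\hat Vw$ have sub-exponential norm at most $C/h_0$. By Bernstein's inequality, for $0<a\le m$, each of these averages is within $Ch_0^{-1}\sqrt{a/m}$ of its mean with probability at least $1-2e^{-a}$.

Let $k_0=\lceil\eta^{-2}\rceil$. Take a $1/4$-net of the unit sphere on every support of size $k_0$. Together the nets have at most $(9p)^{k_0}$ points. Apply a union bound with $a=Ck_0\log p\le Cn/t^2$. With probability at least $1-Cp^{-2}$, the deviations are at most $Ch_0^{-1}t^{-1/2}=Ch_0$ for all $k_0$-sparse unit vectors $u,w$.

Sort the coordinates of any vector $u$ by magnitude and cut them into blocks of size $k_0$. The Euclidean norms of the blocks sum to at most $\|u\|+\eta\|u\|_1$. Therefore, for all $u,w$,

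$$
|u^{\rm T}(\hat H-\bar H)w|+|u^{\rm T}(\hat V-\bar V)w|\le Ch_0(\|u\|+\eta\|u\|_1)(\|w\|+\eta\|w\|_1). \tag{11}
$$

Let $\bar\theta$ solve (2) for $(\bar H,\bar V)$. It does not depend on $D_2$, and $\|\bar\theta\|+\eta\|\bar\theta\|_1\le C$. Bernstein's inequality with $a=3\log p$ gives $\|(\hat H-\bar H)\bar\theta\|_\infty\le C\eta$ with probability at least $1-2p^{-2}$.

By (11), $R\eta\to0$ and Proposition 2(iii), the empirical objective at $\bar\theta$ is at most $v(R,\eta)+o(1)$. The same then holds at $\check\theta$. All three terms of the objective are nonnegative, so

$$
\check\theta^{\rm T}\hat V\check\theta\le v(R,\eta)+o(1),\qquad \|\hat H\check\theta-e_j\|_\infty\le C/R,\qquad \eta\|\check\theta\|_1\le C .
$$

Now (11) gives $c\|\check\theta\|^2\le C+Ch_0(\|\check\theta\|+C)^2$. Hence $\|\check\theta\|\le C$ and $\check\theta^{\rm T}V\check\theta\le v(R,\eta)+o(1)$. Since $\|\hat\theta-\check\theta\|\le t^{-1/8}$, the first two claims follow.

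Write $H_h=H_h(\hat\beta)$. Using (11), $\|H_h-\bar H\|\le Ch_0$ and $\eta\le1/R$, we also obtain

$$
w^{\rm T}(H_h\check\theta-e_j)\le\frac CR\|w\|_1+Ch_0\|w\|\qquad\text{for all }w. \tag{12}
$$

*The correction.* Condition on $D_2$ as well. Let $u_i=U_i-U_{i-1}$, and let $E_i$ denote expectation given the first $i-1$ observations of $D_3$. Then $\bar u_i:=E_iu_i=H_h\theta_i-e_j$. The eigenvalues of $H_h$ are at least $1/(2K)$, and $h_0=o(t^{-1/8})$. So (12) gives

$$
w_i^{\rm T}\bar u_i\le\frac CR\|w_i\|_1+\Big(Ch_0-\frac{t^{-1/8}}{2K}\Big)\|w_i\|\le\frac CR\|w_i\|_1 . \tag{13}
$$

The $l$-th coordinate satisfies $|u_{il}|\le1$ when $q_h=0$. Otherwise it satisfies $|u_{il}|\le(1+|Z_{il}Z_i^{\rm T}\theta_i|)/(2h)$. Since $\|\theta_i\|\le C$ and $\gamma/h\to0$, the exponential moment bound of Proposition 1 yields

$$
E_i\big[u_{il}^2e^{\gamma|u_{il}|}\big]\le C/h . \tag{14}
$$

Put $\Phi_i=\sum_l\cosh(\gamma U_{il})$, so that $\|w_i\|_1\le\Phi_{i-1}$. Taylor's formula gives $\cosh(a+b)\le\cosh a+b\sinh a+b^2e^{|b|}\cosh a$. With (13) and (14), this shows

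$$
E_i\Phi_i\le\Phi_{i-1}\big(1+C\gamma/R+C\gamma^2/h\big).
$$

Since $\Phi_0=p$ and $m\gamma^2/h=\log p$, we get $E\Phi_m\le p^Ce^{Cm\gamma/R}$. By Markov's inequality, with probability at least $1-p^{-2}$,

$$
\|U_m\|_\infty/m\le C(1/R+\gamma/h).
$$

Bound (14) also gives $E_i\exp\{\pm\gamma(u_{il}-\bar u_{il})\}\le e^{C\gamma^2/h}$. Iterating over $i$ and taking a union bound over $l$ shows that $\|U_m-\sum_i\bar u_i\|_\infty/m\le C\gamma/h$ with probability at least $1-p^{-2}$. Finally, $m^{-1}\sum_i\bar u_i=H_h\hat\theta-e_j$, and $\gamma/h\le h/\sqrt s$ by (5). ∎

**Proof of Proposition 5.** Divide $[0,B]$ into $\ell$ equal intervals. For neighboring grid points $\tau,\tau'$, the product laws satisfy $\chi^2(Q^n_{\tau'},Q^n_\tau)\le e^{B^2\mathcal I/\ell^2+o(1)}-1$. By Cauchy–Schwarz,

$$
\sqrt n\,|E_{Q_{\tau'}}T-E_{Q_\tau}T|\le\varrho\big(e^{B^2\mathcal I/\ell^2+o(1)}-1\big)^{1/2}.
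$$

Sum over the grid, and note that the bias at each endpoint is at most $\varrho/\sqrt n$. Let $n\to\infty$ and then $\ell\to\infty$. ∎

**Proof of Proposition 6.** Put $\beta_\tau=\beta_0+\tau\mu/\sqrt n$. Let $[a]$ denote $a$ truncated to $[-n^{1/4},n^{1/4}]$, and define

$$
\psi_w(z)=[w^{\rm T}z]\,\min\{1,\ n^{1/8}(1-z^{\rm T}\beta_0)_+\}.
$$

The vector $z$ is sub-Gaussian and $z^{\rm T}\beta_0$ has a bounded density. Hence $\psi_w-w^{\rm T}zI\{z^{\rm T}\beta_0\le1\}\to0$ in $L_2(P)$, uniformly for bounded $w$. For the same reasons, $I\{z^{\rm T}\beta_\tau\le1\}$ and $I\{z^{\rm T}\beta_0\le1\}$ differ with probability $o(1)$. Therefore, uniformly for bounded $w$,

$$
\Gamma_\tau(w):=E[\psi_w(z)\,zI\{z^{\rm T}\beta_\tau\le1\}]=Vw+o(1).
$$

By Proposition 1, $\sqrt nS(\beta_\tau)=\tau H\mu+o(1)$. So the continuous map $w\mapsto w-V^{-1}\{\Gamma_\tau(w)-\sqrt nS(\beta_\tau)\}$ sends the unit ball around $\tau V^{-1}H\mu$ into a concentric ball of radius $o(1)$. Brouwer's theorem gives $w_\tau=\tau V^{-1}H\mu+o(1)$ with $\Gamma_\tau(w_\tau)=\sqrt nS(\beta_\tau)$. We take $w_0=0$.

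Let $dQ_\tau/dP$ be proportional to $1+n^{-1/2}\psi_{w_\tau}$. By the choice of $w_\tau$, the gradient of the risk under $Q_\tau$ vanishes at $\beta_\tau$.

The density ratio is $1+O(n^{-1/4})$ uniformly in $z$, and its Lipschitz constant in $z_1$ is $O(n^{-1/8})$. So (B1) and (B3) hold with a larger constant. The capped sparsity of $\beta_\tau$ is at most $Ks+B\|\mu\|_1/\sqrt{\log p}\le Cs$, so (B2) holds as well.

Since $S(\beta_0)=0$, we have $E\psi_{w_\tau}=o(1)$. Consequently,

$$
\sqrt n\,(dQ_\tau/dP-1)-\tau\mu^{\rm T}HV^{-1}zI\{z^{\rm T}\beta_0\le1\}\longrightarrow0\quad\text{in }L_2(P).
$$

This gives the formula for $\chi^2$. ∎

## Appendix B. The least favorable family

**Proof of Proposition 7.** *Construction.* Choose a compactly supported Lipschitz density $f$ that equals a constant $f_1>0$ near one and satisfies

$$
\int_{-\infty}^1af(a)\,da=\int_{-\infty}^1(a^2-1)f(a)\,da=0 .
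$$

Such a density exists because the vectors $(a,a^2-1)$ at $a=-3,0,\frac12$ positively span $\mathbb R^2$. Start from a plateau around one, add narrow bumps at these three points to cancel both integrals, and normalize. Put $F=\int_{-\infty}^1f$ and $\sigma_0^2=F/f_1^2$.

Take nonnegative Lipschitz functions $\pi$ and $\varphi$ that vanish on a neighborhood of $[1,\infty)$ and satisfy

$$
\sup\pi<1,\qquad \bar\pi:=\frac1F\int\pi f>\frac{\kappa-1}{\kappa+1},\qquad \sup\varphi\le1,\qquad \int\varphi f>\frac F{1+\epsilon}.
$$

Only $\varphi$ depends on $\epsilon$. Let $r(D)=D\bar\pi/\sqrt{1+D^2}$, and define $D_\kappa$ by $r(D_\kappa)=(\kappa-1)/(\kappa+1)$.

For small $\nu$, let $(z_1,z_2,\varepsilon)\in\mathbb R\times\{-1,1\}^2$ have density

$$
\frac14f(z_1)\Big\{1+\pi(z_1)z_2\varepsilon+\frac{\nu f_1}{\int\varphi f}\,\varphi(z_1)z_2\Big\}. \tag{15}
$$

The sign $\varepsilon$ is not observed. Put $W=\varepsilon+\bar\pi z_2$ and $(z_3,\dots,z_p)=\xi+DW\omega$, with $\xi$ an independent standard normal vector. Let $y$ be an independent uniform sign, and let $x=yz$. This gives (ii).

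When $D=0$, only $(z_1,z_2)$ carries information about $\nu$. Summing (15) over $\varepsilon$ gives

$$
\chi^2(P_{0,\nu'},P_{0,\nu})=(\nu'-\nu)^2f_1^2\frac{\int\varphi^2f}{(\int\varphi f)^2}\{1+O(\nu)\}.
$$

Since $\varphi^2\le\varphi$, this proves (iii).

*The coefficient vector.* Let $\mathcal E=\{z_1+\nu z_2\le\sqrt{1-\nu^2}\}$. For small $\nu$, the boundary of this event lies where $f=f_1$ and $\pi=\varphi=0$. Direct summation gives

$$
E[z_1I_{\mathcal E}]=\frac{f_1}2\{(1-\nu^2)+\nu^2-1\}=0,\qquad E[z_2I_{\mathcal E}]=-f_1\nu+f_1\nu=0,\qquad E[\varepsilon I_{\mathcal E}]=0 .
$$

Hence $E[zI_{\mathcal E}]=0$, and $\beta_0$ is the vector stated in (i).

*The two matrices.* Put $\tilde z=(\omega^{\rm T}\xi+D\varepsilon)/\sqrt{1+D^2}$ and $r=r(D)$. Then

$$
\omega^{\rm T}(z_3,\dots,z_p)=\sqrt{1+D^2}\,(\tilde z+rz_2).
$$

Use as coordinates $z_1$, $z_2$, $\tilde z$ and the part of $\xi$ orthogonal to $\omega$. This linear change of coordinates and its inverse are bounded uniformly in $D\le D_\kappa$. At $\nu=0$, the matrices $H$ and $V$ become

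$$
f_1\,\mathrm{Id}\qquad\text{and}\qquad F\operatorname{diag}\Big(1,\begin{pmatrix}1&r\\r&1\end{pmatrix},\mathrm{Id}\Big).
$$

The eigenvalues of $H^{-1}V$ do not depend on the coordinates, so $\kappa(P)=(1+r)/(1-r)<\kappa$.

In the inner product defined by $H$, the linear form $(z_2-r\tilde z)/f_1$ has product one with $z_2$. It is orthogonal to $z_1$, to $\tilde z+rz_2$, and to the remaining coordinates. It therefore equals $z^{\rm T}H^{-1}e_2$, and

$$
\sigma^2=\frac F{f_1^2}(1-2r^2+r^2)=(1-r^2)\sigma_0^2 .
$$

For general $\nu$, the matrices $H$ and $V$ each consist of a $3\times3$ block on the span of $e_1,e_2,(0,0,\omega)$ and a multiple of the identity on its complement. Their entries are continuous in $\nu$ and do not depend on $p$ or $\omega$. When $D=0$ the third direction decouples. This gives (B3) and the claims on $\kappa(P)$, $\sigma^2$ and the support of $H^{-1}e_2$.

Condition (B2) is immediate, and $z$ is the sum of a bounded vector and a Gaussian one. The conditional density of $z_1$ given $z_{-1}$ is a mixture of its conditional densities given $(z_2,\varepsilon)$. These are bounded and Lipschitz by (15). The contribution of $\varphi$ to these bounds vanishes as $\nu\to0$, so $K_\kappa$ can be chosen to depend on $\kappa$ alone. ∎
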